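# When does a Gaussian conditioned on nonlinear equations keep its isoperimetry?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a standard Gaussian vector in $\mathbb R^d$ conditioned on $n$ nonlinear equations $F(\theta)=y$, where $y$ is the image of a Gaussian draw. We assume that $F$ has five polynomially bounded derivatives. At a typical Gaussian point, we ask that its Jacobian be nondegenerate and stable, and that its second and third derivatives be small in a Frobenius-type norm. We prove that for most $y$ the conditional law satisfies a Poincaré inequality along the solution set, with a universal constant and a small additive defect. Annealed Metropolized Hamiltonian Monte Carlo (HMC) with one leapfrog step, followed by a Newton projection, samples this law in polynomial time. Both conclusions persist under Gaussian observation noise, uniformly as the noise vanishes.

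For quadratic equations with orthonormal matrices $H_i$, it suffices that $\|\sum_iH_i^2\|$ be inverse polylogarithmic. For smooth two-layer networks with fixed output signs, polynomially many random inputs and labels drawn from the model, it suffices that the number of weights exceed the sample size and the input dimension by a polylogarithmic factor. Both conditions are sharp up to logarithms. The second gives a positive answer, in Poincaré form and for such labels, to a question of Chen, Gatmiry and Jiang about networks of finite width.

## 1 Introduction

HMC is routinely run on posteriors that are far from log-concave. Its theory covers such targets once an isoperimetric inequality is known. Chen, Gatmiry and Jiang [CGJ23] showed that isoperimetry, smoothness, a warm start and a Frobenius-Lipschitz Hessian give a gradient complexity of order $d^{1/4}$. They checked the smoothness conditions for two-layer networks, but obtained no mixing bound there. They left open whether the joint law of the weights has dimension-free isoperimetry at finite width.

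Their example is a small-noise problem: a network of width $m$ has outputs of size $\sqrt m$, while the noise has size one. A small-noise posterior lies in a thin shell around a curved solution set. The Hessian of its potential then has negative eigenvalues at typical points, and these diverge as the noise vanishes. At zero noise there is no density, and the solution set may be disconnected.

Two questions follow. How many nonlinear equations can be imposed on a Gaussian before its isoperimetry is lost? Can the conditional law be sampled without being given a solution? We give a sufficient condition for both isoperimetry and efficient sampling. It is checked at a random point of the prior, and it allows nearly as many equations as unknowns.

### 1.1 Related work

The dimension dependence of high-accuracy sampling has improved since [CGJ23], through algorithmic warm starts [ZAC26] and Gaussian smoothing [CCLZ26]. These results assume log-concavity or a functional inequality. HMC on the solution sets considered here was proposed in [GS17], and its use for vanishing noise was developed in [AGT23].

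For network posteriors, the infinite-width limit at fixed sample size is treated in [HNPS22]. In mean-field scaling, [CNZ24] gives a log-Sobolev constant that is independent of the width but exponential in a power of the inverse temperature. McDonald and Barron [MB24] reduce sampling to log-concave problems when the number of weights is at least quadratic in the product of sample size and inverse temperature. Tiwary, Jhajharia and Banerjee [TJB26] use the integrated Bochner identity to obtain Poincaré inequalities for wide networks under a conditioned Gaussian prior. Invertibility of the tangent kernel near the interpolation threshold was proved in [MZ22]. We know of no published isoperimetric or sampling guarantee for noiseless network posteriors near that threshold.

For $n$ quadratic equations with orthonormal matrices, Barvinok and Rudelson [BR22] prove that the system with right-hand side $(\operatorname{tr}H_i)_i$ is solvable when $\|\sum_iH_i^2\|\le c/n$. Montanari and Subag [MS23] find approximate solutions of random polynomial systems. We study the law of a random solution, for a typical right-hand side.

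Weak Poincaré inequalities were developed in [RW01] and applied to annealing in [HMRW24]. Annealing by adding noise to the observation appears in [XGP25], and martingales of measures underlie the localization schemes of [CE22]. We also use Bochner's identity [BGL14], Malliavin's integration by parts [Nua06], Maz'ya's truncation argument [Maz11], and the Gaussian rotation from Pisier's proof of Meyer's inequality [Pis88].

### 1.2 Our contribution

Under Assumption 1 below, Theorem 1 gives a dimension-free weak Poincaré inequality and a polynomial-time sampler for most right-hand sides. The main step is an integration by parts inside Bochner's identity. It replaces the divergent part of the Hessian by a matrix whose size does not grow as the noise vanishes.

For a network with $m$ neurons, input dimension $d'$ and $n\le\operatorname{poly}(d')$ random inputs, our condition becomes $md'\gtrsim(n+d')\log^4(nmd'/\epsilon)$. Table 1 compares this with earlier results. The priors and scalings differ, and the earlier results allow arbitrary labels.

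| | Labels | Condition | Effect of inverse temperature $\beta$ |
|---|---|---|---|
| [CNZ24], mean-field scaling | arbitrary | Lipschitz, smooth, convex loss | constant $\exp(\operatorname{poly}(\beta n))$ |
| [MB24], mean-field scaling | arbitrary | $md'\gtrsim(\beta n)^2$ | network size grows as $\beta^2$ |
| this work | from the model | $md'\gtrsim(n+d')\operatorname{polylog}$ | none; $\beta=\infty$ allowed |

*Table 1. Guarantees for two-layer posteriors with fixed output weights.*

Our results have three limitations. They concern most right-hand sides under the model, and not all of them. They give a Poincaré inequality with an additive defect, and not a Cheeger inequality; Lemma 3 shows that this suffices for HMC. Finally, the cold-start running time is an unoptimized polynomial, also in $1/\epsilon$.

Section 2 gives background and the assumption. Section 3 states the main theorem and deduces it from four lemmas. Sections 4 and 5 prove the two central lemmas, and Section 6 treats the examples. The other two lemmas are proved in the appendices.

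## 2 Preliminaries

### 2.1 Markov chain and HMC basics

Let $\mu\propto e^{-f}$. Metropolized HMC draws a standard Gaussian momentum $p$ and takes $K$ leapfrog steps of size $\eta$ for $\mathcal H=f(\theta)+|p|^2/2$. It accepts the endpoint with probability $\min\{1,e^{-\Delta\mathcal H}\}$. For $K=1$ the proposal is $\mathcal N(\theta-\frac{\eta^2}2\nabla f(\theta),\eta^2I)$. We use the lazy chain, which is reversible and positive semidefinite on $L^2(\mu)$. A law is *$M$-warm* if it is at most $M\mu$.

Write $\mathcal E_\mu(g)=\int|\nabla g|^2d\mu$ for $g\in H^1(\mu)$, and let $\mathcal L=\Delta-\nabla f\cdot\nabla$ be the generator of this form. We say that $\mu$ satisfies $\mathrm{WPI}(C_0,\epsilon)$ if
$$\operatorname{Var}_\mu(g)\le C_0\,\mathcal E_\mu(g)+\epsilon\qquad\text{for all } C^1 \text{ functions } g:\mathbb R^d\to[0,1].$$
When $\mu$ has a density, mollification extends this to Lipschitz $g$.

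### 2.2 Notation

Let $\nu=\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the total mass of a signed measure. Put $\operatorname{clip}(x)=\min\{1,x_+\}$.

For $F:\mathbb R^d\to\mathbb R^n$, let $J$ be the Jacobian, $A_i=\nabla^2F_i$ and $A[c]=\sum_ic_iA_i$. The tensor norm used in [CGJ23] becomes
$$\|A\|_{\{12\}\{3\}}=\Big\|\sum_iA_i^2\Big\|^{1/2}=\sup_{|v|=1}|\partial_vJ|.$$
Let $\theta^*\sim\nu$, let $\pi$ be the law of $F(\theta^*)$, and let $\mu^y$ be the conditional law of $\theta^*$ given $F(\theta^*)=y$. The tangential gradient $\nabla_\parallel g$ is the projection of $\nabla g$ onto $\ker J$.

We use two inequalities from [Tro12].

* **(M1)** Let $Z$ be a centered $d_1\times d_2$ matrix with jointly Gaussian entries, and let $v^2=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then $\mathbb P(\|Z\|>s)\le(d_1+d_2)e^{-s^2/2v^2}$. Hence $(\mathbb E\|Z\|^p)^{1/p}\le C\sqrt p\,v$ for $p\ge\log(d_1+d_2)$.
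* **(M2)** Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If $\mathbb EZ=2I$, then $\mathbb P(Z\not\succeq I)\le ne^{-1/(4R)}$. In general, $\mathbb P(\|Z\|>e^2\|\mathbb EZ\|+Rs)\le ne^{-s}$.

### 2.3 Regularity properties of the equations

**Assumption 1.** The parameters are $B\ge\max\{d,2\}$, $q\ge0$, $\omega\ge1$, $\tau>0$ and $0<\delta\le B^{-3}$. The map $F$ is $C^5$, with $|\nabla^kF(\theta)|\le B(1+|\theta|)^q$ for $0\le k\le5$. For independent $\theta,z\sim\nu$, the following hold at $\theta$ with probability at least $1-\delta$:

* **(A1)** $JJ^\top\succeq I_n$;
* **(A2)** $\|\partial_zJ\|\le\omega$;
* **(A3)** $\|A\|_{\{12\}\{3\}}\le\tau$ and $\|\partial_zA\|_{\{12\}\{3\}}\le\omega\tau$.

Multiplying $F$ by an invertible matrix preserves the solution sets, so (A1) also fixes a normalization. It forces $n\le d$.

Put $\ell=\log(1/\delta)\ge2$. Constants $C$ depend only on $q$. The symbols $Q$ and $Q_\beta$ denote quantities of the form $(B\ell)^C$ and $(B\ell\beta)^C$, where $\beta\ge1$. All of these may increase from line to line.

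## 3 Main results

Given $y$, the sampler uses an inverse temperature $\beta$, times $t_k=k\beta/N$, and the potentials
$$f_t(\theta)=\tfrac12|\theta|^2+\tfrac t2|F(\theta)|^2-Y_t\cdot F(\theta).\tag{1}$$

1. Draw a Brownian bridge $(Y_t)_{t\le\beta}$ from $0$ to $\beta y$, and draw $\theta\sim\nu$.
2. For $k=1,\dots,N$, update $\theta$ by $N'$ iterations of lazy Metropolized HMC for $f_{t_k}$, with $K=1$.
3. Freeze $J_0=J(\theta)$ and iterate $\theta\leftarrow\theta+J_0^\top(J_0J_0^\top)^{-1}(y-F(\theta))$.

Let $\hat\mu^y$ be the law of the limit in step 3. A failure to converge geometrically counts as an error.

**Theorem 1.** *For every $q$ there is a constant $C_\star$ with the following property. Let $\epsilon\in(0,\frac12)$, and let Assumption 1 hold with $\delta=(\epsilon/B)^{C_\star}$ and*
$$\omega\tau\,\ell^{3/2}\le\tfrac1{100}.\tag{2}$$

*(a) With probability at least $1-\epsilon$ over $y\sim\pi$, every $C^1$ function $g:\mathbb R^d\to[0,1]$ satisfies*
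$$\operatorname{Var}_{\mu^y}(g)\le10^4\int|\nabla_\parallel g|^2d\mu^y+\epsilon.\tag{3}$$

*(b) There are parameters, depending only on $d,B,q,\epsilon$, for which steps 1 and 2 use at most $(B/\epsilon)^C$ evaluations of $F$ and $J$, and $\mathbb E_{y\sim\pi}\,d_{\rm TV}(\hat\mu^y,\mu^y)\le\epsilon$.*

If $y$ is a regular value, (3) applies to smooth extensions of the indicator of any union of components of $F^{-1}(y)$. For $\epsilon<1/5$, one component therefore carries mass at least $1-2\epsilon$.

**Corollary 1 (Noisy observations).** *Assume the hypotheses of Theorem 1, with $C_\star$ enlarged. Let $y=F(\theta^*)+S\xi$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $\theta^*$ and $|S|\le B$. With probability at least $1-\epsilon$, the posterior of $\theta^*$ satisfies $\mathrm{WPI}(10^4,\epsilon)$. It can be sampled as in Theorem 1(b), with a cost bound independent of $S$.*

*Proof.* The map $(\theta,\xi)\mapsto F(\theta)+S\xi$ inherits (A1)–(A3), with $2B$ and $\max\{q,1\}$ in place of $B$ and $q$. The posterior is the $\theta$-marginal of its conditional law, and $|\nabla_\parallel g|\le|\nabla g|$. ∎

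**Main proof strategy.** We first work with the noisy observations $Y_t=tF(\theta^*)+W_t$, where $W$ is an independent Brownian motion. The posterior given $(Y_s)_{s\le t}$ is $\mu_t\propto e^{-f_t}$. Thus $\mu_t(E)$ is a martingale for every Borel set $E$, and
$$\mathbb E\int\phi(\theta,Y_t)\,d\mu_t(\theta)=\mathbb E\,\phi(\theta^*,Y_t).\tag{4}$$
Given $Y_\beta$, the path is a Brownian bridge. Let $\pi_\beta$ be the law of $Y_\beta/\beta$, and write $\mu_\beta^y$ for $\mu_\beta$ when $Y_\beta=\beta y$.

Let $\mathbb B$ and $\mathbb B^+$ be the centered closed balls of radii $\rho=\sqrt d+\sqrt{2\ell}$ and $\rho+1$. By (4), $\mathbb E\mu_t(\mathbb B^c)\le\delta$. We take $N=\lceil Q\beta\rceil$. Then, for each $k$, with probability at least $1-6\delta$,
$$\mu_{t_{k-1}}(\mathbb B)\ge\tfrac12,\qquad\mu_{t_k}(\mathbb B)\ge\tfrac12,\qquad\tfrac1{15}\le\frac{d\mu_{t_k}}{d\mu_{t_{k-1}}}\le15\ \text{ on }\mathbb B^+.\tag{5}$$
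Indeed, each of the first two bounds fails with probability at most $2\delta$. Outside a further event of probability $2\delta$ we have $|Y_{t_k}-Y_{t_{k-1}}|\le Q\sqrt{\beta/N}$, and so $|f_{t_k}-f_{t_{k-1}}|\le1$ on $\mathbb B^+$. The density ratio then varies by a factor of at most $e^2$ on $\mathbb B^+$, and its average over $\mathbb B$ lies in $[\frac12,2]$.

Lemmas 1, 2 and 4 assume Assumption 1 and (2). The first is an integrated curvature bound.

**Lemma 1 (Curvature control).** *For $0\le t\le\beta$ there is $b_t=b_t(Y_t)>0$, with $\mathbb Eb_t\le Q_\beta\sqrt\delta$, such that $\mu=\mu_t$ and $b=b_t$ satisfy*
$$\mathcal E_\mu(u)\le3\|\mathcal Lu\|_{L^2(\mu)}^2+b\qquad\text{for all }u\in\operatorname{Dom}\mathcal L\text{ with }0\le u\le1.\tag{6}$$

Inequality (6) does not exclude widely separated modes. The martingale property does.

**Lemma 2 (No bottleneck).** *Each $\mu_{t_k}$ satisfies $\mathrm{WPI}(300,\Gamma_k)$, where $\Gamma_k$ is a function of $Y_{t_k}$ with $\mathbb E\Gamma_k\le Q_\beta\sqrt\delta$.*

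The next lemma replaces the conductance step of [CGJ23]. For another route from Poincaré inequalities to Markov chains, see [DA27].

**Lemma 3 (Mixing).** *Let $\mu$ have a density and satisfy $\mathrm{WPI}(10^4,\Gamma)$. Let $P$ be lazy and $\mu$-reversible. Suppose that $d_{\rm TV}(P_x,P_{x'})\le\frac{23}{24}$ whenever $x,x'\in\Xi$ and $|x-x'|\le\Delta$, where $\Delta\le1$. From an $M$-warm start, the total variation error after $k$ steps is at most*
$$M\big[e^{-c\Delta^2k}+C\Gamma+C\mu(\Xi^c)/\Delta^2\big]^{1/2},$$
*with universal $c,C>0$.*

**Lemma 4 (Removing the noise).** *Let $\beta\ge Q$. For each $y$ there is a compactly supported Lipschitz function $\chi_y:\mathbb R^d\to[0,1]$ such that step 3 converges geometrically near its support and defines there a $C^1$ map $\Pi_y$ into $F^{-1}(y)$. Let $\bar\mu^y$ be the image under $\Pi_y$ of the restriction of $\mu_\beta^y$ to $\{\chi_y>0\}$. Then:*

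1. *$|\nabla\chi_y|\le Q\sqrt\beta$, $\|D\Pi_y\|\le2$ on $\{\chi_y>0\}$, and $\mathbb E_{\pi_\beta}\mu^y_\beta(\chi_y<1)\le3\delta$.*
2. *$\|\pi-\pi_\beta\|_1+\mathbb E_\pi\|\mu^y-\bar\mu^y\|_1\le Q(\beta^{-1/2}+\delta)$.*
3. *Outside a set of $\pi$-measure at most $\|\pi-\pi_\beta\|_1$, we have $\pi\le2\pi_\beta$ and $\bar\mu^y\le4\mu^y$.*

### 3.1 Proof of Theorem 1

*Part (a).* Fix $y$ outside the exceptional set of Lemma 4. Put $\tilde g=\chi_y\cdot(g\circ\Pi_y)$, extended by zero. The range of $D\Pi_y(\theta)$ lies in $\ker J(\Pi_y(\theta))$. Therefore
$$\mathcal E_{\mu_\beta^y}(\tilde g)\le32\int|\nabla_\parallel g|^2d\mu^y+Q\beta\,\mu_\beta^y(\chi_y<1).$$
Measuring squared deviations from the mean of $\tilde g$ gives
$$\operatorname{Var}_{\mu^y}(g)\le\operatorname{Var}_{\mu_\beta^y}(\tilde g)+\mu_\beta^y(\chi_y<1)+\|\mu^y-\bar\mu^y\|_1.$$
Lemma 2 now gives (3) with constant $9600$ and defect
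$$\Gamma_N+Q\beta\,\mu_\beta^y(\chi_y<1)+\|\mu^y-\bar\mu^y\|_1.$$
Set the defect equal to $1$ on the exceptional set. Since $\pi\le2\pi_\beta$ elsewhere, its expectation under $\pi$ is at most
$$Q\beta^{-1/2}+Q_\beta\,\delta^{1/4}.\tag{7}$$

*Part (b).* First let $y\sim\pi_\beta$. With probability at least $1-(N+1)\delta$, all $|Y_{t_k}|$ are at most $Q\beta$. Then $|\nabla f_{t_k}|$ and $\|\nabla^2f_{t_k}\|$ are at most $L_0=Q\beta$ on $\mathbb B^+$. Take $\eta=1/(100L_0\sqrt d)$.

If $\theta\in\mathbb B$ and $|p|\le4\sqrt d$, the leapfrog step stays in $\mathbb B^+$ and changes $\mathcal H$ by at most $10L_0\eta\sqrt d=\frac1{10}$. The rejection probability on $\mathbb B$ is thus at most $\frac1{16}+\frac1{10}<\frac14$. Proposals from two points of $\mathbb B$ within distance $\eta/4$ have means within $\eta/2$, so they are within $\frac14$ in total variation. The lazy kernels are then within $\frac78$. Hence Lemma 3 applies with $\Xi=\mathbb B$ and $\Delta=\eta/4$.

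Under (5), $\mu_{t_{k-1}}(\cdot\mid\mathbb B)$ is $30$-warm for $\mu_{t_k}$. With $N'=\lceil C\ell/\eta^2\rceil$, stage $k$ adds at most
$$\mu_{t_{k-1}}(\mathbb B^c)+30\big[\delta+C\Gamma_k+C\mu_{t_k}(\mathbb B^c)/\eta^2\big]^{1/2}$$
to the total variation error. Sum over $k$, and use Lemma 2 and Jensen's inequality. The output of step 2 is within expected distance $Q_\beta\delta^{1/4}$ of $\mu_\beta^y$. By Lemma 4, after replacing $\pi_\beta$ by $\pi$ and applying $\Pi_y$, the expected distance from $\mu^y$ is at most (7).

*Choice of parameters.* Fix the exponents in (7) and take $\beta=4Q^2/\epsilon^4$. The first term equals $\epsilon^2/2$, and the second is at most $(B\ell/\epsilon)^C\delta^{1/4}$. Since $\ell^C\delta^{1/8}$ is bounded, the second term is at most $\epsilon^2/2$ once $C_\star$ is large. Markov's inequality gives (a), and $NN'\le(B/\epsilon)^C$ gives (b). ∎

## 4 Curvature control

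Put $r=tF-Y_t$. Then
$$\nabla f_t=\theta+J^\top r,\qquad\nabla^2f_t=I+tJ^\top J+A[r].\tag{8}$$
At $\theta^*$ we have $r=-W_t$. On $\ker J$ the Hessian is therefore $I-A[W_t]$, and its indefinite part grows like $\sqrt t$. However, the same vector $r$ appears in $\nabla f_t$, so it can be removed by integration by parts.

### 4.1 Intermediate results

Below, $T=(T_a)_{a\le d}$ is a field of symmetric $d\times d$ matrices, and $T[v]=\sum_av_aT_a$.

**Lemma 5.** *Let $\mu\propto e^{-f}$ with $f\in C^2$ and $\nabla f\in L^2(\mu)$, and let $T$ be $C^1$. Define*
$$\mathcal R=\nabla^2f-\sum_a(\partial_af\,T_a-\partial_aT_a)-2\sum_aT_a^2,\qquad D=\big(\tfrac12-\lambda_{\min}(\mathcal R)\big)_+.$$
*Then (6) holds with $b=2\int D^2d\mu$.*

*Proof.* All $L^p$ norms are with respect to $\mu$. First let $u\in C_c^\infty$ with $0\le u\le1$. Bochner's identity reads
$$\|\mathcal Lu\|_2^2=\|\nabla^2u\|_2^2+\int\nabla^2f[\nabla u,\nabla u]\,d\mu.$$
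Integration by parts gives
$$\int\sum_a(\partial_af\,T_a-\partial_aT_a)[\nabla u,\nabla u]\,d\mu=2\int\sum_aT_a[\partial_a\nabla u,\nabla u]\,d\mu\ge-\tfrac12\|\nabla^2u\|_2^2-2\int\sum_a|T_a\nabla u|^2d\mu.$$
Consequently
$$\|\mathcal Lu\|_2^2\ge\tfrac12\|\nabla^2u\|_2^2+\tfrac12\mathcal E_\mu(u)-\|D\|_2\|\nabla u\|_4^2.\tag{9}$$
A second integration by parts gives
$$\int|\nabla u|^4d\mu=-\int(u-\tfrac12)\big(|\nabla u|^2\mathcal Lu+2\nabla^2u[\nabla u,\nabla u]\big)d\mu,$$
so $\|\nabla u\|_4^2\le\frac12\|\mathcal Lu\|_2+\|\nabla^2u\|_2$. Hence
$$\|D\|_2\|\nabla u\|_4^2\le\tfrac12\|\mathcal Lu\|_2^2+\tfrac12\|\nabla^2u\|_2^2+\tfrac58\|D\|_2^2,$$
and (6) follows from (9).

A general $u\in\operatorname{Dom}\mathcal L$ lies in $H^2_{\rm loc}$ by elliptic regularity. Multiply it by a smooth cutoff $\chi_R=\chi(\cdot/R)$. Since $u$ is bounded and $\|\mathcal L\chi_R\|_2\le C_d(R^{-2}+R^{-1}\|\nabla f\|_2)$, we have $\mathcal L(\chi_Ru)\to\mathcal Lu$ in $L^2$ and $\mathcal E_\mu(\chi_Ru)\to\mathcal E_\mu(u)$. Mollifications of $\chi_Ru$ converge in $H^2$ and keep their values in $[0,1]$. ∎

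Let $\partial_a^*=\theta_a-\partial_a$ and $\nabla^*T=\sum_a\partial_a^*T_a$. We need a version of Meyer's inequality in operator norm. A logarithmic loss allows a short proof.

**Lemma 6.** *Let $T$ be $C^3$, with $T$ and these derivatives of polynomial growth. Let $\theta,z,z'\sim\nu$ be independent. Suppose that $U=T(\theta)[z]$ and $U=(\partial_{z'}T)(\theta)[z]$ both satisfy $\|(\|U\|-\kappa)_+\|_{L^2}\le\zeta$. Put $\ell_0=2+3\ell$. Then*
$$\big\|(\|\nabla^*T\|-\ell_0\kappa)_+\big\|_{L^2(\nu)}\le\ell_0\zeta+\sqrt\delta\,\|\nabla\nabla^*T\|_{L^2(\nu)}.$$

*Proof.* Let $O_s$ be the Ornstein–Uhlenbeck semigroup, whose generator is $-\sum_b\partial_b^*\partial_b$. Since $\partial_b\nabla^*T=T_b+\sum_a\partial_a^*\partial_bT_a$,
$$\frac d{ds}\big(e^sO_s\nabla^*T\big)=-e^sO_sV,\qquad V=\sum_{a,b}\partial_b^*\partial_a^*\partial_bT_a.$$
Put
$$x=e^{-s}\theta+\sqrt{(1-e^{-2s})/2}\,(z+z'),\qquad c_s=\sqrt{2/(e^{2s}-1)}.$$
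For a test function $\phi$ we have $\nabla_\theta\phi(x)=c_s\nabla_z\phi(x)=c_s\nabla_{z'}\phi(x)$. Gaussian integration by parts therefore gives
$$O_s\nabla^*T(x)=c_s\,\mathbb E\big[T(\theta)[z]\mid x\big],\qquad O_sV(x)=c_s^2\,\mathbb E\big[(\partial_{z'}T)(\theta)[z]\mid x\big].$$
Insert these into
$$e^\delta O_\delta\nabla^*T=e\,O_1\nabla^*T+\int_\delta^1e^sO_sV\,ds.$$
The total weight is $ec_1+\int_\delta^1e^sc_s^2ds\le\ell_0$, because $c_s^2\le1/s$. Conditional Jensen and Minkowski's inequality yield $\|(\|O_\delta\nabla^*T\|-\ell_0\kappa)_+\|_{L^2}\le\ell_0\zeta$.

Finally, the spectral theorem gives $\|\phi-O_\delta\phi\|_{L^2}\le\sqrt\delta\|\nabla\phi\|_{L^2}$. Apply this to each entry of $\nabla^*T$. ∎

### 4.2 Proof of Lemma 1

For $t=0$, take $T=0$ in Lemma 5 and $b_0=\delta$. For $t>0$, define
$$G=(JJ^\top+t^{-1}I)^{-1},\qquad Z=J^\top G,\qquad T[v]=A[Z^\top v].$$
Since $Z^\top J^\top=I-G/t$, equation (8) gives
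$$\mathcal R=I+tJ^\top J+A[Gr/t]-\nabla^*T-2\sum_aT_a^2.\tag{10}$$
Set $b_t=2\int D^2d\mu_t+\delta$. By (4), it suffices to bound $\mathbb ED^2$ when $\theta\sim\nu$ and $r\sim\mathcal N(0,tI)$ are independent.

*Typical bounds.* If $\xi$ is centered Gaussian with covariance at most $k^2I$, then $\mathbb EA[\xi]^2\preceq k^2\sum_iA_i^2$. By (M1),
$$\mathbb P\big(\|A[\xi]\|>2k\sqrt\ell\,\|A\|_{\{12\}\{3\}}\big)\le2de^{-2\ell}\le\delta.\tag{11}$$
The same holds with $\partial_{z'}A$ in place of $A$.

Condition on a pair $(\theta,z')$ satisfying (A1)–(A3), and let a dot denote $\partial_{z'}$. We have
$$Z^\top Z\preceq G\preceq I,\qquad\operatorname{Cov}(Gr/t)=G^2/t\preceq G\preceq I.$$
Moreover $\dot Z=(I-J^\top GJ)\dot J^\top G-Z\dot JZ$ and $0\preceq J^\top GJ\preceq I$, so $\|\dot Z\|\le2\omega$. Now apply (11) to the matrices
$$A[Gr/t],\qquad T[z]=A[Z^\top z],\qquad\dot T[z]=A[\dot Z^\top z]+\dot A[Z^\top z].$$
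Each has norm at most $\kappa=6\omega\tau\sqrt\ell$, except with unconditional probability $3\delta$. Also $\sum_aT_a^2=\mathbb E_zT[z]^2\preceq\tau^2I$, except with probability $\delta$.

*Exceptional events.* We always have $\|G\|\le t\le\beta$. The derivatives of $G$ are polynomials in $G$, in $J$ and in the derivatives of $J$. So $T$ and its first three derivatives are bounded by $Q_\beta(1+|\theta|)^C$. The four random matrices above, and $\nabla\nabla^*T$, thus have $L^4$ norms at most $Q_\beta$.

By Cauchy–Schwarz, the excess of each of the four norms over its typical bound has $L^2$ norm at most $Q_\beta\delta^{1/4}$. By Lemma 6, so does $(\|\nabla^*T\|-\ell_0\kappa)_+$.

*Conclusion.* Condition (2) gives $(1+\ell_0)\kappa+2\tau^2\le\frac12$. Dropping $tJ^\top J\succeq0$ in (10), we obtain
$$D\le(\|A[Gr/t]\|-\kappa)_++(\|\nabla^*T\|-\ell_0\kappa)_++2\Big(\Big\|\sum_aT_a^2\Big\|-\tau^2\Big)_+.$$
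Hence $\mathbb ED^2\le Q_\beta\sqrt\delta$. ∎

## 5 Absence of bottlenecks

We measure the mass that lies behind a bottleneck by
$$\Gamma(\mu)=\sup_{g\in H^1(\mu)}\Big[\min\{\mu(g\le0),\mu(g\ge1)\}-54\,\mathcal E_\mu(g)\Big]\in[0,\tfrac12].$$
By definition,
$$\mu(g\le0)>\Gamma(\mu)+54\mathcal E_\mu(g)\quad\Longrightarrow\quad\mu(g\ge1)\le\Gamma(\mu)+54\mathcal E_\mu(g).\tag{12}$$
The supremum may be restricted to compactly supported $g$ with values in $[0,1]$. So $\Gamma(\mu_t)$ is a lower semicontinuous function of $Y_t$. We show that a truncation of it is nearly a supermartingale.

### 5.1 Intermediate results

**Lemma 7.** *A measure $\mu$ with a positive continuous density satisfies $\mathrm{WPI}(300,\Gamma(\mu))$.*

*Proof.* Let $c$ be a median of $g$ and put $u=(g-c)_+$. Testing the definition of $\Gamma$ with $\operatorname{clip}(2u/s-1)$ gives
$$\mu(u\ge s)\le\Gamma+216s^{-2}\int_{s/2<u<s}|\nabla u|^2d\mu.$$
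Multiply by $2s$ and integrate over $0<s<1-c$. This gives $\int u^2d\mu\le(1-c)^2\Gamma+432\log2\cdot\mathcal E_\mu(u)$. Add the corresponding bound for $(c-g)_+$. ∎

**Lemma 8.** *If (6) holds with $b>0$, there is $v:\mathbb R^d\to[0,1]$ with*
$$\mu(v=0)\ge\tfrac12,\qquad\mathcal E_\mu(v)\le72b,\qquad\Gamma(\mu)-b\le\mu(v=1)\le\Gamma(\mu)+Cb.$$

*Proof.* Choose $g$, with values in $[0,1]$, that attains the supremum up to $b$. Let $u_s=e^{s\mathcal L}g$. Its energy tends to zero and has derivative $-2\|\mathcal Lu_s\|_2^2$. While the energy exceeds $2b$, inequality (6) gives $\mathcal E_\mu(u_s)\le6\|\mathcal Lu_s\|_2^2$, and hence
$$\|\partial_su_s\|_2\le-\sqrt6\,\frac d{ds}\sqrt{\mathcal E_\mu(u_s)}.$$
Stop when the energy is first at most $2b$. The resulting function $u$ has values in $[0,1]$ and satisfies $\|u-g\|_2^2\le6\mathcal E_\mu(g)$. By Chebyshev's inequality, both $\{u\le\frac13\}$ and $\{u\ge\frac23\}$ have mass at least $\Gamma(\mu)-b$.

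Replacing $u$ by $1-u$ if necessary, assume $\mu(u\le\frac12)\ge\frac12$. Take $v=\operatorname{clip}(6u-3)$. The upper bound on $\mu(v=1)$ follows from the definition of $\Gamma$. ∎

**Lemma 9.** *Let $\mu,\mu'$ satisfy (6) with $b,b'>0$, and let $\frac1{15}\le d\mu'/d\mu\le15$ on $\mathbb B^+$. Suppose $\Gamma(\mu)\le\frac1{200}$, and let $v$ be given by Lemma 8 for $\mu$. With $\zeta=b+b'+\mu'(\mathbb B^c)$,*
$$\Gamma(\mu')\le\mu'(v=1)+C\zeta.$$

*Proof.* We may assume that $\zeta$ is below a small universal constant. Let $v'$ be given by Lemma 8 for $\mu'$, and put $w=\max\{v',\operatorname{clip}(|\theta|-\rho)\}$. Since $w=1$ outside $\mathbb B^+$, the density bound gives
$$\mathcal E_\mu(w)\le C\zeta,\qquad\mu(w=0)\ge\tfrac1{15}\big(\tfrac12-\zeta\big)\ge\tfrac1{60}.$$
Applying (12) to $2v$ and to $2w$ shows that $\mu(v\ge\frac12)$ and $\mu(w\ge\frac12)$ are at most $\frac1{100}$. So (12) also applies to $2\max\{v,w\}-1$, and gives
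$$\mu(\{v=1\}\cup\{w=1\})\le\Gamma(\mu)+C\zeta\le\mu(v=1)+C\zeta.$$
Thus $\mu(w=1,\,v<1)\le C\zeta$. Finally,
$$\Gamma(\mu')-b'\le\mu'(v'=1)\le\mu'(v=1)+\mu'(\mathbb B^c)+15\,\mu(w=1,\,v<1).\qquad∎$$

### 5.2 Proof of Lemma 2

Put $\Gamma_k=\Gamma(\mu_{t_k})$ and $\tilde\Gamma_k=\min\{\Gamma_k,\frac1{200}\}$. We have $\min\{\nu(g\le0),\nu(g\ge1)\}\le2\operatorname{Var}_\nu(g)\le2\mathcal E_\nu(g)$, so $\Gamma_0=0$.

Fix the observations up to time $t_{k-1}$. If $\Gamma_{k-1}>\frac1{200}$, then $\tilde\Gamma_k\le\tilde\Gamma_{k-1}$. Otherwise, choose $v$ for $\mu_{t_{k-1}}$ and apply Lemma 9 on the event (5). The set $\{v=1\}$ is now fixed, so the conditional expectation of $\mu_{t_k}(v=1)$ is
$$\mu_{t_{k-1}}(v=1)\le\tilde\Gamma_{k-1}+Cb_{t_{k-1}}.$$
In both cases, averaging over the past gives
$$\mathbb E\tilde\Gamma_k\le\mathbb E\tilde\Gamma_{k-1}+C\,\mathbb E(b_{t_{k-1}}+b_{t_k})+C\delta.$$
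Sum over $k$, and use Lemma 1 and $\Gamma_k\le100\tilde\Gamma_k$. Lemma 7 completes the proof. ∎

## 6 Examples

### 6.1 Quadratic equations

Any linearly independent family of quadratic forms can be orthonormalized without changing its solution sets.

**Corollary 2.** *Let $H_1,\dots,H_n$ be symmetric $d\times d$ matrices that are orthonormal for the trace inner product, and let $F_i(\theta)=\theta^\top H_i\theta$. There is a universal $c>0$ such that the conclusions of Theorem 1 hold whenever*
$$\alpha^2:=\Big\|\sum_iH_i^2\Big\|\le c/\log^3(d/\epsilon).$$

*Proof.* We have $\alpha\le1$ and $n=\operatorname{tr}\sum_iH_i^2\le d$, so $B=2d$ and $q=2$ are admissible. Let $U(\theta)$ have rows $H_i\theta$. Then $J=2U$, $\mathbb EUU^\top=I$ and $\mathbb EU^\top U=\sum_iH_i^2$. Take $p=2\ell$. By (M1), $\|U\|$ has $L^p$ norm at most $C\sqrt p$.

Write $\theta=(z+z')/\sqrt2$ and $X=U(z)U(z')^\top$. Then $U(\theta)U(\theta)^\top-I=2\,\mathbb E[X\mid\theta]$. Given $z'$,
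$$\|\mathbb E_zX^\top X\|\le\alpha^2\|U(z')\|^2,\qquad\mathbb E_zXX^\top=V^\top V,$$
where $Va=(H[a]H_iz')_{i\le n}$ and $H[a]=\sum_ka_kH_k$. The Gaussian matrix $V$ satisfies
$$\mathbb E|Va|^2=\operatorname{tr}\Big(H[a]^2\sum_iH_i^2\Big)\le\alpha^2|a|^2,\qquad\mathbb E|V^\top w|^2=\sum_k\Big|\sum_iH_iH_kw_i\Big|^2\le\alpha^4|w|^2.$$
Applying (M1) to $X$ and then to $V$ shows that $\|UU^\top-I\|$ has $L^p$ norm at most $Cp\alpha$. It therefore exceeds $\frac34$ with probability at most $\delta/2$. Since $\partial_zJ=2U(z)$ and $\partial_zA=0$, Assumption 1 holds with $\omega=3$ and $\tau=2\alpha$, and (2) follows. ∎

The condition cannot be relaxed to $\alpha\le1$. For $H_i=e_ie_i^\top$, the solution set has $2^n$ components of equal mass.

As an application, place Gaussian vectors in $\mathbb R^k$ on the vertices of a graph, and condition on their inner products along the edges. Then $\alpha^2$ is the maximum degree divided by $2k$. Corollary 2 covers every graph of maximum degree at most $ck/\log^3(d/\epsilon)$.

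### 6.2 Two-layer neural networks

Consider the network of [CGJ23],
$$f_\theta(x)=\sum_{j=1}^mw_j\sigma(\theta_j\cdot x),\qquad\theta_j\in\mathbb R^{d'},\quad d=md',$$
with fixed $w_j\in\{\pm1\}$ and the prior $\nu$. Some prior is needed, because a bounded loss does not define a probability measure. Assume that $\sigma\in C^5$ and $|\sigma^{(k)}|\le1$ for $0\le k\le5$.

Let the rows $x_1,\dots,x_n$ of $X$ be unit vectors with $|x_i\cdot x_l|\le\frac12$ for $i\ne l$. Assume that the tangent kernel
$$\Theta_{il}=(x_i\cdot x_l)\,\mathbb E[\sigma'(\theta_1\cdot x_i)\sigma'(\theta_1\cdot x_l)]$$
satisfies $\Theta\succeq\lambda I$ for some $\lambda\in(0,1]$. The labels are $y_i=f_{\theta^*}(x_i)+s\xi_i$, with independent standard Gaussian $\xi_i$ and $0\le s\le m$.

**Corollary 3.** *There is a universal $C$ such that the following holds for $\epsilon\in(0,\frac12)$ and*
$$m\ge C\lambda^{-2}\|X\|^2\log^4(nmd'/\epsilon).\tag{13}$$
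*With probability at least $1-\epsilon$ over the labels, the posterior satisfies $\mathrm{WPI}(10^4,\epsilon)$, and it satisfies (3) when $s=0$. It can be sampled as in Theorem 1(b) with $\operatorname{poly}(nmd'/\epsilon)$ evaluations, uniformly in $s$.*

*Proof.* Take $F=\sqrt{2/m}\,\Theta^{-1/2}(f_\theta(x_i))_{i\le n}$. Since $1/\lambda\le m$, we may take $q=0$ and $B=\operatorname{poly}(nmd')$, with $B$ also bounding the noise matrix. Put $\tau^2=2\|X\|^2/(m\lambda)$.

*(A1).* With $D_j=\operatorname{diag}(\sigma'(\theta_j\cdot x_i))_i$,
$$JJ^\top=\frac2m\sum_j\Theta^{-1/2}D_jXX^\top D_j\Theta^{-1/2}.\tag{14}$$
The summands are independent and have norm at most $\tau^2$, and the sum has mean $2I$. By (M2) and (13), (A1) fails with probability at most $\delta/3$.

*(A3).* For a unit vector $v=(v_j)_j$,
$$|\partial_vJ|^2\le\frac2{m\lambda}\sum_{i,j}(x_i\cdot v_j)^2\le\tau^2.$$
The same computation gives $\|\partial_zA\|_{\{12\}\{3\}}\le\tau\max_{i,j}|x_i\cdot z_j|$. This maximum exceeds $C\sqrt\ell$ with probability at most $\delta/3$.

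*(A2).* The matrix $(\partial_zJ)(\partial_zJ)^\top$ is (14) with $\partial_zD_j$ in place of $D_j$. Let $a_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and let $\circ k$ denote the entrywise power. Then
$$\Theta=\sum_kka_k^2(XX^\top)^{\circ k},\qquad\Theta':=\mathbb E[(\partial_zD_j)XX^\top(\partial_zD_j)]=\sum_kk(k-1)a_k^2(XX^\top)^{\circ k}.$$
Each entrywise power is positive semidefinite, and has norm at most $2$ once $k\ge\log_2n$. Also $\sum_kk(k-1)a_k^2=\mathbb E(\sigma'')^2\le1$. Hence
$$\Theta'\preceq(\log_2n)\,\Theta+2I\preceq(\log_2n+2/\lambda)\,\Theta.$$
Restrict the $j$-th summand to the event $\max_i|x_i\cdot z_j|\le C\sqrt\ell$, and apply (M2) with $R=C\ell\tau^2$. This gives $\|\partial_zJ\|^2\le C\ell/\lambda$, outside a further event of probability $\delta/3$.

We may therefore take $\omega^2=C\ell/\lambda$, and (13) implies (2). Apply Theorem 1 and Corollary 1. ∎

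**Random inputs.** Let the inputs be independent and uniform on the sphere, with $n\le(d')^k$ for a fixed integer $k$, and let $\sigma$ be nonconstant. With probability tending to one as $d'\to\infty$, we have $\|X\|^2\le C(1+n/d')$ and $|x_i\cdot x_l|\le C_k\sqrt{\log d'/d'}$ for $i\ne l$. Then $(XX^\top)^{\circ j}\succeq\frac12I$ for $j\ge2k+2$. So we may take $\lambda=\frac12\sum_{j\ge2k+2}ja_j^2$, which is positive because $\sigma$ is not a polynomial. Condition (13) then follows from
$$md'\ge C_{\sigma,k}\,(n+d')\log^4(nmd'/\epsilon).$$

**Sharpness.** Take $\sigma=\sin$, $s=0$, $d'\ge2$, $m\ge3$ and $n\ge md'$. At $\theta_j=je_1$, the derivatives of $f_\theta$ with respect to the weights are the functions $\pm\cos(j\,e_1\cdot x)(e_a\cdot x)$. These are linearly independent on the sphere. By analyticity, $J$ has rank $md'$ for almost all inputs and weights, so $\nabla_\parallel g=0$.

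Two neurons share an output sign, and the posterior is invariant under exchanging them. Smooth approximations to the indicator of their order in one coordinate have variance tending to $\frac14$. Thus (3) fails for every constant and every $\epsilon<\frac14$.

Finally, we supply a mixing bound for the example in [CGJ23]. Their loss corresponds to $s^2=\frac12$.

**Corollary 4.** *Let $s^2=\frac12$ and $M\ge1$, and assume (13) with $\epsilon/M$ in place of $\epsilon$ and a larger $C$. With probability at least $1-\epsilon$ over the labels, suitably tuned lazy Metropolized HMC reaches total variation error $\epsilon$ from every $M$-warm start with*
$$m\|X\|^2(md')^{1/4}\operatorname{polylog}(nmd'M/\epsilon)$$
*gradient evaluations.*

*Proof.* We use the following consequence of Lemmas 2 and 3 of [CGJ23], derived in the proof of their Theorem 1. Suppose that $\|\nabla^2f\|\le L$, that $\|\nabla^3f\|_{\{12\}\{3\}}\le L^{3/2}$, and that $e^{-f}$ has subexponential tails. For $\zeta\in(0,\frac12)$ there are $K\le d^{1/4}\operatorname{polylog}(d/\zeta)$, a step size with $K\eta\asymp L^{-1/2}$, and a set $\Xi$ with $\mu(\Xi^c)\le\zeta$, for which the overlap hypothesis of our Lemma 3 holds with $\Delta=K\eta/64$.

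Here $f=\frac12|\theta|^2+|r|^2$ with $r_i=f_\theta(x_i)-y_i$. Except with probability $2ne^{-m^2}$, we have $\max_i|r_i|\le3m$ for all $\theta$. Let $J$ and $A$ now refer to the unnormalized network. For unit $v$,
$$\|J\|\le\sqrt m\|X\|,\qquad|\partial_vJ|\le\|X\|,\qquad\|A[r]\|\le3m\|X\|^2.$$
Applying $|X^\top\operatorname{diag}(c)X|\le\|X\||c|$ to each neuron also gives
$$|A[Jv]|\le m\|X\|^2,\qquad|(\partial_vA)[r]|\le3m\|X\|^2.$$
Since $\nabla^2f=I+2J^\top J+2A[r]$, both smoothness conditions hold with $L=Cm\|X\|^2$.

Apply Corollary 3 with defect $c(\epsilon/M)^2$, and take $\zeta=c(\epsilon/M)^2/L$. By Lemma 3, $O(L\log(M/\epsilon))$ iterations suffice. ∎

## Appendix A. Proof of Lemma 3

Let $g:\mathbb R^d\to[0,1]$ be Borel. Put $\mathcal D(g)=\langle g,(I-P)g\rangle_\mu$ and
$$a(x)=\Big(24\int(g(x)-g(z))^2P(x,dz)\Big)^{1/2}+\mathbf 1_{\Xi^c}(x).$$
Then $\int a^2d\mu\le96\mathcal D(g)+2\mu(\Xi^c)$. If $|x-x'|\le\Delta$, then
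$$|g(x)-g(x')|\le a(x)+a(x').$$
This is immediate if either point lies outside $\Xi$. Otherwise it is the triangle inequality in $L^2(P_x\wedge P_{x'})$, since this measure has mass at least $\frac1{24}$.

Define $U_s(x)=\inf_{|x'-x|<s}(g+a)(x')$. Then $|U_s-g|\le a$ for $0<s\le\Delta$. The average $\tilde g=\frac2\Delta\int_0^{\Delta/2}U_s\,ds$ therefore satisfies $|\tilde g-g|\le a$. If $|x-x'|=r<\Delta/2$, then $U_s(x')\ge U_{s+r}(x)$, so
$$\tilde g(x)-\tilde g(x')\le\frac2\Delta\Big(\int_0^r-\int_{\Delta/2}^{\Delta/2+r}\Big)U_s(x)\,ds\le\frac{4r}\Delta\,a(x).$$
Thus $\tilde g$ is Lipschitz, with $|\nabla\tilde g|\le4a/\Delta$ almost everywhere. Applying the weak Poincaré inequality to $\operatorname{clip}(\tilde g)$ yields
$$\operatorname{Var}_\mu(g)\le C\Delta^{-2}\big(\mathcal D(g)+\mu(\Xi^c)\big)+2\Gamma.\tag{15}$$

Let $Mg_k$ be the density of the chain with respect to $\mu$ after $k$ steps. Then $0\le g_k\le1$ and $g_{k+1}=Pg_k$. Since $P^2\preceq P$, we have $\operatorname{Var}(g_{k+1})\le\operatorname{Var}(g_k)-\mathcal D(g_k)$. Insert (15), iterate, and bound the total variation error by $M\sqrt{\operatorname{Var}(g_k)}$. ∎

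## Appendix B. Proof of Lemma 4

**The projection.** Let $s_{\min}$ denote the $n$-th singular value of $J$, and put
$$\Omega=\{|\theta|<\rho+1,\ s_{\min}>\tfrac12\},\qquad\Omega^+=\{|\theta|<\rho+2,\ s_{\min}>\tfrac14\}.$$
For $\theta\in\Omega^+$ and $J=J(\theta)$, consider the map
$$c\mapsto c+(JJ^\top)^{-1}\big(F(\theta)+v-F(\theta+J^\top c)\big).$$
Its derivative has norm at most $Q|c|$ near zero. For $|v|\le1/Q$ it is therefore a $\frac12$-contraction of a small ball. Let $c(\theta,v)$ be its fixed point, and put $\Phi_v(\theta)=\theta+J^\top c(\theta,v)$. Then $F(\Phi_v(\theta))=F(\theta)+v$.

By implicit differentiation, the first two derivatives of $\Phi$ in $(\theta,v)$ are bounded by $Q$. Since $\Phi_0$ is the identity,
$$|\Phi_v(\theta)-\theta|+\|D_\theta\Phi_v-I\|+\|D_v\Phi_v-J^\top(JJ^\top)^{-1}\|\le Q|v|.\tag{16}$$
Step 3 computes $\Pi_y(\theta)=\Phi_{y-F(\theta)}(\theta)$. Define
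$$\chi_y(\theta)=\operatorname{clip}\min\big\{\rho+1-|\theta|,\ 2s_{\min}-1,\ \rho+1-\sqrt\beta\,|y-F(\theta)|\big\}.$$
Its gradient is at most $Q\sqrt\beta$. On its support, (16) shows that $D\Pi_y$ is within $Q/\sqrt\beta$ of the projection onto $\ker J$. In the noisy model, $\theta\sim\nu$ and $v=y-F(\theta)\sim\mathcal N(0,I/\beta)$ are independent, so $\mathbb P(\chi_y(\theta)<1)\le3\delta$. This proves the first assertion.

**Comparison of the measures.** For $|v|\le(\rho+1)/\sqrt\beta$, the map $\Phi_v$ is injective on $\Omega$. Indeed, two points with the same image are within $2Q|v|$ of each other. The segment between them then lies in $\Omega^+$, where $\|D_\theta\Phi_v-I\|<1$. By (16) and a change of variables,
$$(\Phi_v)_\#(\mathbf 1_\Omega\,\nu)\le(1+\zeta)\,\nu,\qquad\zeta=Q/\sqrt\beta\le1.$$
Average over $v$, and use $y=F(\Phi_v(\theta))$. As measures on pairs $(y,\theta)$,
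$$\pi_\beta(dy)\,\bar\mu^y(d\theta)\le(1+\zeta)\,\pi(dy)\,\mu^y(d\theta).\tag{17}$$
The left side has mass at least $1-3\delta$. It is therefore within $2\zeta+3\delta$ of $\pi(dy)\mu^y(d\theta)$ in $\|\cdot\|_1$. Taking marginals gives $\|\pi-\pi_\beta\|_1\le2\zeta+6\delta$, and the triangle inequality gives the second assertion.

Finally, take densities with respect to $\pi+\pi_\beta$. The set where $\pi>2\pi_\beta$ has $\pi$-measure at most $\|\pi-\pi_\beta\|_1$. For $\pi$-almost every other $y$, disintegrating (17) gives $\bar\mu^y\le4\mu^y$. ∎
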